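# Achieving Minimax Regret and Near-Optimal Label Complexity in Adversarial and Stochastic Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an online classifier that is safe on every sequence and requests few labels when the data are benign. Against an adaptive adversary, its regret matches the minimax regret of a learner that sees every label, up to a constant factor and a lower-order term. On i.i.d. data, and without knowing the noise level, it matches the fast regret rates and the label complexity of disagreement-based active learning up to logarithmic factors. These bounds depend on the VC dimension rather than the Littlestone dimension, and they degrade gradually under corruption. For experts separated by a gap $\Delta$, the algorithm requests $O(\log^2T/\Delta^2)$ labels, whereas the best previous bounds for learners with optimal worst-case regret grow as $\sqrt T$. We also prove an instance-dependent lower bound. It shows that $\log^2T/\Delta^2$ is tight for high-probability guarantees, and that our general bound is nearly instance-optimal on well-specified noisy problems.

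## 1 Introduction

We study online binary classification in which labels are seen only on request. In each of $T$ rounds, the learner receives an instance, predicts its label, and decides whether to query it. It wants small *regret* against the best classifier in a class $\mathcal H$, and also few queries.

Two environments are well understood. On adversarial sequences, the optimal regret is $\Theta(\sqrt{LT})$, where $L$ is the Littlestone dimension (Ben-David et al., 2009; Alon et al., 2021). Regret of order $\sqrt T$ then requires $\Omega(T)$ labels in the worst case (Cesa-Bianchi et al., 2005). On i.i.d. data, active learning can save exponentially many labels. Under Tsybakov noise with exponent $\alpha$, about $T^{(2-2\alpha)/(2-\alpha)}$ labels suffice, which is polylogarithmic at $\alpha=1$ (Hanneke, 2014; Huang et al., 2019). The standard algorithms get these savings by permanently ceasing to query part of the domain, so they suffer linear regret if the labels there later change.

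Can one learner have optimal regret on all sequences and the label complexity of active learning on i.i.d. data? Karimi et al. (2021) and Castro et al. (2023) took up this question for finitely many experts. Their forecasters keep the optimal worst-case regret and use roughly $\sqrt T$ labels when one expert is better than the rest by a fixed gap. Castro et al. also found experimentally that their forecaster can match minimax active learning rates, but did not prove it. To our knowledge, no learner with optimal worst-case regret was known to attain those rates.

We answer the question affirmatively. Our contributions are the following.

- In Section 4, we give Algorithm 1, an active learner for i.i.d. streams in which $C$ examples are corrupted. Its label complexity is governed by the value $\rho$ of an optimal design problem. It needs no knowledge of $C$ or of the distribution.

- In Section 5, we extend it to Algorithm 2, whose regret against any adaptive adversary is $O(\sqrt{T(L+\log(1/\delta))})$ plus a lower-order term, with probability $1-O(\delta)$. Under Tsybakov noise, its regret is $\tilde O(d^{1/(2-\alpha)}T^{(1-\alpha)/(2-\alpha)})$ and it requests $\tilde O(\theta d^{\alpha/(2-\alpha)}T^{(2-2\alpha)/(2-\alpha)})$ labels. Here $d$ is the VC dimension and $\theta$ is the disagreement coefficient. For $N$ experts with gap $\Delta$, it requests $O(\log(NT)\log T/\Delta^2)$ labels.

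- In Appendix D, we show that on well-specified noisy problems, every adversarially robust learner pays the design cost $\rho$, less an additive term, each time the horizon doubles. For two experts, this gives a matching $\Omega(\log^2T/\Delta^2)$ bound.

At a high level, Algorithm 1 estimates the loss of each classifier to within a constant fraction of its estimated gap. It chooses query probabilities by a greedy potential rule, which delivers this accuracy on every sequence and is cheap when the instances are i.i.d. Algorithm 2 converts the estimates into an upper confidence bound on its own regret against each classifier. It consults a full-information forecaster only when a classifier with a large bound disputes its prediction.

## 2 Related Work

**Active Learning.** Disagreement-based agnostic learning goes back to Balcan et al. (2006) and Dasgupta et al. (2007), and Huang et al. (2019) study its online version. Beygelzimer et al. (2010) use query probabilities that decrease with the empirical gap, and Huang et al. (2015) optimize them under variance constraints. The design value $\rho$ appears for finite pools in Katz-Samuels et al. (2021). All these guarantees concern stochastic data. With access to many more unlabeled points, the dependence on $\theta$ can be improved (Hanneke and Yang, 2015). We do not consider that model.

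**Selective Sampling.** Dekel et al. (2012) and Sekhari et al. (2023) allow adversarial instances but require a well-specified stochastic model for the labels. The closest works to ours are Karimi et al. (2021) and Castro et al. (2023). The latter preserve the exact constant of exponential weights and allow dependent data in their gap condition. We lose a constant factor in the regret, but reduce $\sqrt T$ labels to a polylogarithmic number and cover infinite classes and general noise.

**Best of Both Worlds.** Bubeck and Slivkins (2012) used the advantage accumulated over a bad arm to pay for checking it only rarely. Auer and Chiang (2016) and Lee et al. (2021) showed that high-probability robustness costs an extra logarithm in bandits. Our lower bound uses their device of geometrically growing windows. When observations are charged as part of the loss, logarithmic stochastic bounds are known together with $T^{2/3}$ adversarial regret (Dann et al., 2023; Tsuchiya et al., 2024).

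**Learning with Corruption.** Gupta et al. (2019) resample arms in successive blocks according to the gaps estimated in the previous block. Lee et al. (2021) combine this with variance constraints proportional to the squared gaps and with robust mean estimation. Lemma 4 below adapts their induction. Chen et al. (2021) apply these techniques to PAC active learning of finite classes with corrupted labels, without a guarantee of minimax regret on arbitrary sequences.

## 3 Preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. We take $\mathcal H$ to be countable, with a fixed enumeration, to avoid measurability issues. In round $t=1,\dots,T$, the environment chooses $(x_t,y_t)$ and reveals $x_t$. The learner predicts $\hat y_t$ and may then query $y_t$. Let $Q(T)$ be the number of queries, let $\ell_t(h)=\mathbb 1\{h(x_t)\ne y_t\}$, and define
$$\mathrm{Reg}_t(h)=\sum_{s\le t}\big(\mathbb 1\{\hat y_s\ne y_s\}-\ell_s(h)\big),\qquad \mathrm{Reg}(T)=\max_{h\in\mathcal H}\mathrm{Reg}_T(h).$$

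In the **adversarial setting**, $(x_t,y_t)$ may depend on everything before round $t$, including the learner's past coins.

In the **corrupted setting**, a clean example $(X_t,Y_t)\sim P$ is drawn independently of the past. An adaptive adversary sees it and may replace it by any pair, in at most $C$ rounds overall. The **stochastic setting** is the case $C=0$.

Assume that some $h^*\in\mathcal H$ minimizes $\mathrm{err}(h)=P(h(X)\ne Y)$. Define
$$\nu=\mathrm{err}(h^*),\qquad\Delta_h=\mathrm{err}(h)-\nu,\qquad D_h=P(h(X)\ne h^*(X)).$$
Let $\mathrm{DIS}(\epsilon)=\{x:h(x)\ne h^*(x)\text{ for some }h\text{ with }\Delta_h\le\epsilon\}$, and let $\mu(\epsilon)$ be its probability. The disagreement coefficient is
$$\theta=\max\Big\{1,\ \sup_{r\ge1/T}\tfrac1r\,P\big(h(X)\ne h^*(X)\text{ for some }h\text{ with }D_h\le r\big)\Big\}.$$

Our main complexity measure is the value of the design problem
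$$\rho(\epsilon)=\inf_{u:\mathcal X\to[0,\infty)}\ \mathbb E\,u(X)\quad\text{subject to}\quad \mathbb E\Big[\frac{\mathbb 1\{h(X)\ne h^*(X)\}}{u(X)}\Big]\le(\Delta_h+\epsilon)^2\quad\forall h\in\mathcal H,\tag{1}$$
where $0/0=0$. It is nonincreasing in $\epsilon$ and satisfies $\rho(\epsilon/2)\le4\rho(\epsilon)$.

**Notations.** Fix $\delta\in(0,1/4)$. Let $\Pi\le\min\{|\mathcal H|,(2T+1)^d\}$ be the maximum number of labelings that $\mathcal H$ induces on $2T$ points. Put
$$\beta=4\ln(8T^2\Pi^2/\delta),\qquad M=\lfloor\log_2T\rfloor+1.$$
The rounds are divided into blocks $\mathcal B_m=\{2^m,\dots,2^{m+1}-1\}\cap[T]$ for $m=0,\dots,M-1$, and $m(t)$ is the index of the block containing $t$. Throughout, $O(\cdot)$ hides universal constants and $\tilde O(\cdot)$ also hides powers of $\log T$.

Our algorithms take a *tolerance* $\tau\ge56\beta$, with default value $\tau=56\beta$. In the analysis only, $\sigma$ denotes any number satisfying
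$$\sigma\ \ge\ \beta+\sup_{h}\min\Big\{\frac{\beta D_h}{\Delta_h},\sqrt{\beta TD_h}\Big\},\tag{2}$$
where the first entry is $\infty$ if $\Delta_h=0$. It measures the statistical error that remains when all labels are seen. The choice $\sigma=\beta+\sqrt{\beta T}$ is always valid. Finally, set
$$\xi=21(\sigma+C),\qquad\zeta=\tau+\xi.$$

## 4 A Label-Efficient Algorithm for the Corrupted Setting

Algorithm 1 predicts with a single classifier $\hat h_m$ throughout block $m$. It also keeps a number $G_m(h)\ge\tau$ for each $h$, which estimates $2^m\Delta_h$ up to a constant factor and an additive error.

To handle an infinite class, we use representatives, as in Lazaric and Munos (2009). Let $\pi_m(h)$ be the first classifier in the enumeration that agrees with $h$ on the instances of $\mathcal B_{m-1}$, where $\mathcal B_{-1}=\emptyset$. The set $F_m=\pi_m(\mathcal H)$ has at most $\Pi$ elements and is known when block $m$ begins.

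---

**Algorithm 1: Active Learning with Online Design**

**Input:** $T,\delta,\tau$. Choose $\hat h_0\in\mathcal H$ arbitrarily and set $G_0\equiv\tau$.

For $m=0,\dots,M-1$, with $n=2^m$:

1. For each $f\in F_m$, set $\gamma_f=56\beta/G_m(f)\le1$ and $\lambda_f=1/|F_m|$, and define
$$v_f(x,q)=\mathbb 1\{f(x)\ne\hat h_m(x),\ q<1\}\cdot\frac{\gamma_f^2}{\max\{q,\gamma_f\}}\in[0,1].$$

2. For each $t\in\mathcal B_m$:

   (a) Predict $\hat h_m(x_t)$. Choose $q_t\in\{1/n,2/n,\dots,1\}$ to minimize
$$q+\sum_{f\in F_m}\lambda_f\,\frac{1+v_f(x_t,q)}{1+\beta/n}.\tag{3}$$

   (b) Multiply each $\lambda_f$ by $\frac{1+v_f(x_t,q_t)}{1+\beta/n}$.

   (c) Draw $Z_t\sim\mathrm{Bernoulli}(q_t)$ and query $y_t$ if $Z_t=1$. For $f\in F_m$, let
$$\hat S_{m,t}(f)=\sum_{s\in\mathcal B_m,\,s\le t}\frac{Z_s\,(\ell_s(f)-\ell_s(\hat h_m))}{\max\{q_s,\gamma_f\}}.$$

3. With $\hat S_m$ denoting the value at the end of the block, set
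$$\hat h_{m+1}\in\arg\min_{f\in F_m}\hat S_m(f),\qquad G_{m+1}(h)=\tau+\hat S_m(\pi_m(h))-\hat S_m(\hat h_{m+1}).$$

---

The importance weights are truncated at a different level for each classifier, so no common lower bound on the query probability is needed. The quantity $v_f$ controls both the variance and the bias of the resulting estimate.

Rule (3) weighs the cost of a query against the error budget that would be spent by skipping it. Exponential potentials of this kind are standard in online resource allocation (Devanur et al., 2011). What is special here is that $q=1$ spends no budget and costs only one label. This keeps the potential small on every sequence.

**Theorem 1.** *In the corrupted setting, with probability at least $1-2\delta$, Algorithm 1 satisfies $\sum_{s\le t}(\ell_s(\hat h_{m(s)})-\ell_s(h^*))\le17M\zeta$ for all $t\le T$. Moreover, $\mathbb E\sum_tZ_t=O(\bar Q)$, where*
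$$\bar Q=\beta\sum_{m=0}^{M-1}\rho\Big(\frac{\zeta}{2^m}\Big)+\mathbb 1\{\xi>\tau\}\sum_{t=1}^T\mu\Big(\frac{150M\zeta}t\Big)+C+M+\delta T.\tag{4}$$

The second term of (4) disappears when the tolerance covers the statistical error and the corruption.

The proof rests on three lemmas. Let $S_{m,t}(f)=\sum_{s\in\mathcal B_m,s\le t}(\ell_s(f)-\ell_s(\hat h_m))$. The first lemma makes no stochastic assumption.

**Lemma 2.** *In the adversarial setting, there is an event $\mathcal E_1$ of probability at least $1-\delta$ on which $|\hat S_{m,t}(f)-S_{m,t}(f)|\le G_m(f)/8$ for all $m$, all $f\in F_m$ and all $t$.*

The second says that rule (3) competes with every feasible design, although it does not know $P$.

**Lemma 3.** *In the corrupted setting, condition on the history before block $m$ and let $n=2^m$. Suppose that $q^*:\mathcal X\to\{1/n,\dots,1\}$ satisfies $n\,\mathbb E\,v_f(X,q^*(X))\le\beta$ for all $f\in F_m$. Then*
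$$\mathbb E\sum_{t\in\mathcal B_m}Z_t\le1+|\mathcal B_m|\,\mathbb E\,q^*(X)+\mathbb E\,C_m,$$
*where $C_m$ is the number of corrupted rounds in the block.*

The third shows that the estimated gaps track the true gaps. Let $e_{m,t}(h)$ be the number of rounds $s\in\mathcal B_m$, $s\le t$, in which $h(x_s)\ne\pi_m(h)(x_s)$. It can be computed without labels.

**Lemma 4.** *In the corrupted setting, there is an event $\mathcal E_2$ of probability at least $1-\delta$ on which, for all $h$, all intervals $I\subseteq[T]$, all $m<M$ and all $t$,*
$$\Big|\sum_{s\in I}(\ell_s(h)-\ell_s(h^*))-|I|\Delta_h\Big|\le\frac{|I|\Delta_h}8+\xi,\tag{5}$$
$$2^m|\Delta_h-\Delta_{\pi_m(h)}|\le\xi,\qquad e_{m,t}(h)\le\xi.\tag{6}$$
*On $\mathcal E_1\cap\mathcal E_2$, we also have, for all $m<M$ and all $h$,*
$$\tfrac38\,2^m\Delta_h-6\zeta\le G_m(h)\le2^m\Delta_h+8\zeta,\qquad2^m\Delta_{\hat h_m}\le14\zeta.\tag{7}$$

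Given (7), a solution of (1) can be rescaled into a design to which Lemma 3 applies. Appendices A and B contain the proofs.

## 5 Best of Three Worlds

We now add protection against arbitrary sequences. We use a full-information forecaster as a black box.

**Assumption 1.** *$\mathcal A$ is a deterministic forecaster that sees $x_t$, outputs $p_t\in[0,1]$, and then sees $y_t$. For every sequence of length at most $T$, every interval $I$ of that sequence and every $h\in\mathcal H$,*
$$\sum_{t\in I}\big(|p_t-y_t|-\ell_t(h)\big)\le R_0.$$

Appendix E shows that every class of Littlestone dimension $L$ admits such a forecaster with $R_0=O(\sqrt{LT})$. Put $R=R_0+\sqrt{2T\ln(2/\delta)}$. We state the guarantees of Algorithm 2 first and describe it in Section 5.1.

**Theorem 5.** *In the corrupted setting, Algorithm 2 satisfies $\mathrm{Reg}(T)\le48M\zeta$ with probability at least $1-3\delta$, and $\mathbb E\,Q(T)=O(\bar Q)$.*

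Neither bound involves $R_0$ or $L$. Appendix C specializes them to the usual noise conditions.

**Corollary 6.** *Let $\delta=1/T$ and $\tau=56\beta$, so that $\beta=O(\min\{d\log T,\log(|\mathcal H|T)\})$. Algorithm 2 satisfies all the following bounds simultaneously, where $\sigma_\alpha=(a\beta)^{\frac1{2-\alpha}}T^{\frac{1-\alpha}{2-\alpha}}$.*

| Condition on $P$ | Regret, with probability $1-3/T$ | Expected labels |
|---|---|---|
| Gap: $\Delta_h\ge\Delta$ for all $h\ne h^*$ | $O\big((\beta/\Delta+C)\log T\big)$ | $O\big((\beta/\Delta^2+C/\Delta)\log T\big)$ |
| Tsybakov: $D_h\le a\Delta_h^\alpha$ for all $h$, with $a\ge1$, $\alpha\in(0,1]$ | $\tilde O(\sigma_\alpha+C)$ | $\tilde O\big(\theta aT^{1-\alpha}(\sigma_\alpha+C)^\alpha\big)$ |
| None | $\tilde O(\sqrt{d\nu T}+d+C)$ | $\tilde O\big(\theta(\nu T+d+C)\big)$ |

When $C=0$, the second row gives average regret $\tilde O(\epsilon)$ from $\tilde O(\theta da^2\epsilon^{2\alpha-2})$ labels, where $\epsilon=\sigma_\alpha/T$. This is the standard disagreement-based bound (Hanneke, 2014). Its exponent is minimax optimal already for thresholds (Castro and Nowak, 2008).

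**Theorem 7.** *In the adversarial setting, with probability at least $1-2\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}_t(h)\le2R+46M\tau+1\qquad\text{for all }t\le T\text{ and }h\in\mathcal H.$$
*With the default tolerance and the forecaster of Appendix E, this is $O\big(\sqrt{T(L+\log(1/\delta))}+\beta\log T\big)$.*

A larger tolerance trades regret for labels. Take $\delta=1/T$ and any $\tau\ge21(\beta+\sqrt{\beta T})$. The smallest such choice still has regret $\tilde O(\sqrt{LT})$ on all sequences. For every distribution $P$, with $C=0$, Theorem 5 then gives
$$\mathbb E\,Q(T)=O\Big(d\log T\sum_{m=0}^{M-1}\rho(\tau/2^m)+\log T\Big).\tag{8}$$
On well-specified noisy problems, Theorem 8 in Appendix D shows that any learner with worst-case regret $\tau$ needs this many labels, up to the factor $O(d)$ and an additive term.

### 5.1 The algorithm

Algorithm 2 maintains the following upper confidence bound on its regret against $h$, with $U_0\equiv0$:
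$$U_t(h)=\sum_{s\le t}\big(\mathbb 1\{\hat y_s\ne y_s\}-\ell_s(\hat h_{m(s)})\big)+\sum_{m:\,2^m\le t}\Big(-\hat S_{m,t}(\pi_m(h))+\frac{G_m(\pi_m(h))}8+e_{m,t}(h)\Big).$$

---

**Algorithm 2: Robust Active Learning**

**Input:** $T,\delta,\tau$ and a forecaster $\mathcal A$ satisfying Assumption 1. Set $K=R+46M\tau$.

For $t=1,\dots,T$:

1. Call round $t$ *contested* if some $h\in\mathcal H$ has $h(x_t)\ne\hat h_{m(t)}(x_t)$ and $U_{t-1}(h)>K$.
2. If it is contested, give $x_t$ to $\mathcal A$, predict $\hat y_t\sim\mathrm{Bernoulli}(p_t)$, query $y_t$, and give $y_t$ to $\mathcal A$. Otherwise, predict $\hat y_t=\hat h_{m(t)}(x_t)$.
3. In either case, advance Algorithm 1 by one round, querying $y_t$ if $Z_t=1$.

---

The first sum in $U_t$ is observable, because its terms vanish in uncontested rounds. Also, $U_t(h)$ depends on $h$ only through its labels on $x_1,\dots,x_t$, so step 1 is a finite check.

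The term $e_{m,t}$ is what keeps the Littlestone dimension out of the label bound. An adaptive adversary can defeat uniform concentration over a VC class (Alon et al., 2021). We need concentration only over the representatives, which are fixed before the block starts. The remaining error is bounded using the unlabeled instances.

### 5.2 Analysis for the Adversarial Setting (Theorem 7)

For $s\in\mathcal B_m$, write
$$\ell_s(\hat h_m)-\ell_s(h)=-\big(\ell_s(\pi_m(h))-\ell_s(\hat h_m)\big)+\big(\ell_s(\pi_m(h))-\ell_s(h)\big).$$
Summed over the rounds $s\le t$ of the block, the first part is $-S_{m,t}(\pi_m(h))$, and the second has absolute value at most $e_{m,t}(h)$. Hence, on $\mathcal E_1$,
$$0\le U_t(h)-\mathrm{Reg}_t(h)\le\sum_{m:\,2^m\le t}\Big(\frac{G_m(\pi_m(h))}4+2e_{m,t}(h)\Big).\tag{9}$$

The sum of $\mathbb 1\{\hat y_s\ne y_s\}-|p_s-y_s|$ over contested rounds $s\le t$ is a martingale, and each increment lies in an interval of length one. By the maximal Azuma–Hoeffding inequality, its absolute value never exceeds $\sqrt{T\ln(2/\delta)/2}$ on an event $\mathcal E_3$ of probability at least $1-\delta$. The contested rounds in any time interval form an interval of the sequence given to $\mathcal A$. On $\mathcal E_3$, the regret against any $h$ over those rounds is therefore at most $R$.

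Now fix $h$ and $t$. Let $s\le t$ be the last round with $U_{s-1}(h)\le K$, which exists because $U_0=0$. By (9), $\mathrm{Reg}_s(h)\le K+1$. Every round in $(s,t]$ is either contested or has a prediction that agrees with $h$. Thus, on $\mathcal E_1\cap\mathcal E_3$,
$$\mathrm{Reg}_t(h)\le K+1+R.\tag{10}$$
This proves Theorem 7. ∎

### 5.3 Analysis for the Corrupted Setting (Theorem 5)

Work on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. By (6) and (7), $G_m(\pi_m(h))\le2^m\Delta_h+9\zeta$. Since $\sum_{m:2^m\le t}2^m\le2t$, the right side of (9) is at most $t\Delta_h/2+5M\zeta$. By (5),
$$\mathrm{Reg}_t(h)\le\mathrm{Reg}_t(h^*)-\tfrac78t\Delta_h+\xi.\tag{11}$$
Together, these give
$$U_t(h)\le\mathrm{Reg}_t(h^*)-\tfrac38t\Delta_h+6M\zeta.\tag{12}$$

Until the first contested round, the predictions are those of Algorithm 1. The first claim of Theorem 1, which holds on $\mathcal E_1\cap\mathcal E_2$, then gives $\mathrm{Reg}_t(h^*)\le17M\zeta$. By (12), $U_t(h)\le23M\zeta$ during that period. A contested round can therefore occur only if $K<23M\zeta$. In particular, none occurs when $\xi\le\tau$, since then $K\ge46M\tau\ge23M\zeta$.

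If a contested round does occur, then $R\le K<23M\zeta$, and (10) gives $\mathrm{Reg}_t(h^*)\le47M\zeta$ for all $t$. This bound thus holds in both cases, and (11) yields $\mathrm{Reg}(T)\le48M\zeta$.

It remains to count the contested rounds when $\xi>\tau$. If $h$ makes round $t$ contested, then $U_{t-1}(h)>0$. By (12), $\frac38(t-1)\Delta_h\le53M\zeta$, so $t\Delta_h\le150M\zeta$. By (7), we also have $t\Delta_{\hat h_{m(t)}}\le28\zeta$. These two classifiers disagree at $x_t$, so one of them disagrees with $h^*$ there. Hence $x_t\in\mathrm{DIS}(150M\zeta/t)$.

Since $x_t=X_t$ in all but $C$ rounds, the expected number of contested rounds is at most
$$\mathbb 1\{\xi>\tau\}\Big(C+\sum_t\mu(150M\zeta/t)\Big)+3\delta T.$$
Adding the queries of Algorithm 1 proves Theorem 5. ∎

## 6 Conclusion

A single learner can combine minimax regret against adaptive adversaries with the label savings of stochastic active learning. Two questions remain. Our upper and lower bounds on the labels differ by a factor $d$ and an additive term, and we do not know the exact instance-dependent complexity. Also, our algorithm enumerates labelings of the observed instances. This takes polynomial time for a finite list of experts, but an implementation using only an empirical risk minimization oracle is open.

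## References

- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.
- P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- M.-F. Balcan, A. Beygelzimer, J. Langford. Agnostic active learning. ICML, 2006.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- A. Beygelzimer, D. Hsu, J. Langford, T. Zhang. Agnostic active learning without constraints. NeurIPS, 2010.
- S. Bubeck, A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
- R. Castro, F. Hellström, T. van Erven. Adaptive selective sampling for online prediction with experts. NeurIPS, 2023.
- R. Castro, R. Nowak. Minimax bounds for active learning. IEEE Trans. Inf. Theory, 2008.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.
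- Y. Chen, S. Du, K. Jamieson. Corruption robust active learning. NeurIPS, 2021.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- S. Dasgupta, D. Hsu, C. Monteleoni. A general agnostic active learning algorithm. NeurIPS, 2007.
- O. Dekel, C. Gentile, K. Sridharan. Selective sampling and active learning from single and multiple teachers. JMLR, 2012.
- N. Devanur, K. Jain, B. Sivan, C. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. EC, 2011.
- A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
- S. Hanneke. Theory of disagreement-based active learning. Found. Trends Mach. Learn., 2014.
- S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
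- B. Huang, S. Salgia, Q. Zhao. Disagreement-based active learning in online settings. arXiv:1904.09056, 2019.
- T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, R. Schapire. Efficient and parsimonious agnostic active learning. NeurIPS, 2015.
- M. Kapralov, R. Panigrahy. Prediction strategies without loss. NeurIPS, 2011.
- M. R. Karimi, N. M. Gürel, B. Karlaš, J. Rausch, C. Zhang, A. Krause. Online active model selection for pre-trained classifiers. AISTATS, 2021.
- J. Katz-Samuels, J. Zhang, L. Jain, K. Jamieson. Improved algorithms for agnostic pool-based active classification. ICML, 2021.
- A. Lazaric, R. Munos. Hybrid stochastic-adversarial on-line learning. COLT, 2009.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang, X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.
- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. NeurIPS, 2023.
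- T. Tsuchiya, S. Ito, J. Honda. Exploration by optimization with hybrid regularizers: Logarithmic regret with adversarial robustness in partial monitoring. ICML, 2024.

## A Lemmas for the Query Rule

Fix a block $m$ and let $n=2^m$. Let $\Phi_t=\sum_f\lambda_f$ be the potential at the start of round $t$, so that it equals $1$ at the start of the block. The minimum value of (3) is $q_t+\Phi_{t+1}$.

**Proof of Lemma 2.** Since $v_f(x,1)=0$, comparing with $q=1$ gives
$$q_t+\Phi_{t+1}\le1+\frac{\Phi_t}{1+\beta/n}.\tag{13}$$
The potential therefore never exceeds $1+n\le2T$. Write $v_t=v_f(x_t,q_t)$. Each $\lambda_f$ is at most the potential, so
$$\prod_{t\in\mathcal B_m}(1+v_t)\le2T\,|F_m|\,(1+\beta/n)^n\le e^{2\beta}.$$
As $1+v\ge2^v$ on $[0,1]$, we have $\sum_{t\in\mathcal B_m}v_t\le2\beta/\ln2\le3\beta$ on every sequence.

Condition on the history before the block, and fix $f\in F_m$. Write $\gamma=\gamma_f$, $z_t=\ell_t(f)-\ell_t(\hat h_m)$ and $\hat z_t=Z_tz_t/\max\{q_t,\gamma\}$. Let $\mathbb E_t$ be the expectation given the past and $(x_t,y_t)$. If $q_t=1$ or $z_t=0$, then $\hat z_t=z_t$. Otherwise,
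$$|\gamma\hat z_t|\le1,\qquad\mathbb E_t(\gamma\hat z_t)^2=\frac{\gamma^2q_t}{\max\{q_t,\gamma\}^2}\le v_t,\qquad\gamma\,|\mathbb E_t\hat z_t-z_t|\le\gamma\,\mathbb 1\{q_t<\gamma\}\le v_t.$$
Using $e^w\le1+w+w^2$ for $|w|\le1$, we obtain in all cases
$$\mathbb E_t\exp\big(\pm\gamma(\hat z_t-z_t)-2v_t\big)\le1.$$
By Ville's inequality, with probability at least $1-2e^{-\beta}$, for all $t$,
$$\gamma\,|\hat S_{m,t}(f)-S_{m,t}(f)|\le\beta+2\sum_{s\in\mathcal B_m}v_s\le7\beta.$$
Finally, $7\beta/\gamma=G_m(f)/8$, and a union bound over $m$ and $f$ costs $2M\Pi e^{-\beta}\le\delta$. ∎

**Proof of Lemma 3.** With the weights taken at the start of round $t$,
$$q_t+\Phi_{t+1}\le q^*(X_t)+\sum_f\lambda_f\frac{1+v_f(X_t,q^*(X_t))}{1+\beta/n}+\mathbb 1\{t\text{ is corrupted}\}.$$
For a clean round, this follows from the minimality of $q_t$. For a corrupted round, it follows from (13) and $v_f\ge0$.

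The clean instance $X_t$ is independent of the past. By the assumption on $q^*$, the sum over $f$ therefore has conditional expectation at most $\Phi_t$. Take expectations and sum over the block. The potential telescopes, starts at $1$ and stays nonnegative, and $\mathbb EZ_t=\mathbb Eq_t$. ∎

## B Analysis of Algorithm 1

We use the relative Vapnik–Chervonenkis inequality (see Dasgupta et al., 2007, Lemma 1). Suppose a family of sets has at most $S$ traces on any $2k$ points, and let $b=4\ln(8S/\delta')$. For $k$ i.i.d. points, with probability at least $1-\delta'$, the number of points in each set $A$ of the family differs from $kP(A)$ by at most $b+\sqrt{bkP(A)}$.

**Proof of Lemma 4.** Apply this inequality with $\delta'=\delta/T^2$ to the clean examples of every interval $I$ and to the sets
$$A_{h,h'}=\{(x,y):h(x)\ne y=h'(x)\}.$$
They have at most $\Pi^2$ traces, so $b\le\beta$. Call the resulting event $\mathcal E_2$.

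Let $D=P(h(X)\ne h'(X))$. The clean loss difference of $h$ and $h'$ on $I$ is the difference of the counts of $A_{h,h'}$ and $A_{h',h}$. Their clean number of disagreements is the sum of these counts. Each of the two is therefore within
$$2\beta+\sqrt{2\beta|I|D}\tag{14}$$
of its mean. Corruption changes the loss difference by at most $2C$ and the number of disagreements by at most $C$.

*Proof of (5).* Take $h'=h^*$. We have $\sqrt{2\beta|I|D_h}\le\sqrt{2\beta TD_h}$, and by AM–GM also $\sqrt{2\beta|I|D_h}\le|I|\Delta_h/8+4\beta D_h/\Delta_h$. By (2), the total deviation is at most $|I|\Delta_h/8+4\sigma+2C$.

*Proof of (6).* The case $m=0$ is trivial. Otherwise, let $n=2^m$ and $h'=\pi_m(h)$. The two classifiers agree on the $n/2$ observed instances of $\mathcal B_{m-1}$, so they have at most $C$ clean disagreements there. By (14),
$$nD/2\le C+2\beta+\sqrt{\beta nD}\le C+3\beta+nD/4.$$
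Thus $n|\Delta_h-\Delta_{h'}|\le nD\le4C+12\beta\le\xi$. Applying (14) to $\mathcal B_m$ gives
$$e_{m,t}(h)\le C+nD+2\beta+\sqrt{2\beta nD}\le C+\tfrac32nD+3\beta\le7C+21\beta\le\xi.$$

*Proof of (7).* We use induction on $m$. The case $m=0$ holds because $G_0=\tau$ and $\Delta_h\le1\le\zeta$. Suppose (7) holds for some $m<M-1$, and let $n=2^m=|\mathcal B_m|$. Define
$$V(f)=\hat S_m(f)+\sum_{s\in\mathcal B_m}\big(\ell_s(\hat h_m)-\ell_s(h^*)\big),$$
which differs from $\hat S_m(f)$ by a constant. By Lemma 2, (5) and the induction hypothesis, every $f\in F_m$ satisfies
$$|V(f)-n\Delta_f|\le\frac{n\Delta_f+8\zeta}8+\frac{n\Delta_f}8+\xi\le\frac{n\Delta_f}4+2\zeta.\tag{15}$$
By (6), $n\Delta_{\pi_m(h^*)}\le\xi$. Hence
$$-2\zeta\le\min_fV(f)\le\tfrac54\xi+2\zeta.$$
Recall that $G_{m+1}(h)=\tau+V(\pi_m(h))-\min_fV(f)$. Using (6) and (15),
$$G_{m+1}(h)\le\tau+\tfrac54(n\Delta_h+\xi)+4\zeta\le2n\Delta_h+8\zeta,$$
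$$G_{m+1}(h)\ge\tfrac34(n\Delta_h-\xi)-\tfrac54\xi-4\zeta\ge\tfrac38(2n)\Delta_h-6\zeta.$$
Finally, $\hat h_{m+1}$ minimizes $V$, so $\frac34n\Delta_{\hat h_{m+1}}-2\zeta\le\frac54\xi+2\zeta$. This gives $2n\Delta_{\hat h_{m+1}}\le14\zeta$. ∎

**Proof of Theorem 1.** On $\mathcal E_1\cap\mathcal E_2$, (5) and (7) bound the excess loss of $\hat h_m$ over $h^*$ on any prefix of $\mathcal B_m$ by $\frac98\cdot14\zeta+\xi\le17\zeta$. Summing over blocks proves the first claim.

For the second claim, fix $m$ and let $n=2^m$. Whether (7) holds for this $m$ is determined before the block starts. It fails with probability at most $2\delta$, which contributes at most $2\delta|\mathcal B_m|$ expected queries. Suppose from now on that it holds.

Let $\Gamma=\mathrm{DIS}(32\zeta/n)$ if $\xi>\tau$, and $\Gamma=\emptyset$ otherwise. Let $u$ be feasible for (1) with $\epsilon=\zeta/n$, and let $c$ be a universal constant fixed below. Set $q^*=1$ on $\Gamma$. Elsewhere, let $q^*(x)$ be the smallest point of $\{1/n,\dots,1\}$ that is at least $\min\{1,c\beta u(x)/n\}$.

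We check the condition of Lemma 3 for each $f\in F_m$. There are three cases.

- If $n\Delta_f<32\zeta$ and $\xi>\tau$, then both $f$ and $\hat h_m$ agree with $h^*$ outside $\Gamma$. Thus $v_f(x,q^*(x))=0$ for all $x$.
- If $n\Delta_f<32\zeta$ and $\xi\le\tau$, then $G_m(f)\ge\tau\ge\zeta/2\ge(n\Delta_f+\zeta)/66$.
- If $n\Delta_f\ge32\zeta$, then (7) gives $G_m(f)\ge\frac3{16}n\Delta_f\ge(n\Delta_f+\zeta)/66$.

In the last two cases, use $\mathbb 1\{f\ne\hat h_m\}\le\mathbb 1\{f\ne h^*\}+\mathbb 1\{\hat h_m\ne h^*\}$, the feasibility of $u$, and $n\Delta_{\hat h_m}\le14\zeta$:
$$n\,\mathbb E\,v_f(X,q^*(X))\le\frac{n^2\gamma_f^2}{c\beta}\,\mathbb E\Big[\frac{\mathbb 1\{f(X)\ne\hat h_m(X)\}}{u(X)}\Big]\le\frac{56^2\beta}{c}\cdot\frac{(n\Delta_f+\zeta)^2+(15\zeta)^2}{G_m(f)^2}.$$
This is at most $\beta$ for $c=56^2\cdot66^2\cdot226$.

Lemma 3 now bounds the expected number of queries in the block by
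$$2+c\beta\,\mathbb Eu(X)+|\mathcal B_m|\,P(X\in\Gamma)+\mathbb EC_m.$$
Take the infimum over $u$ and sum over $m$. Since $32\zeta/n\le64\zeta/t$ for $t\in\mathcal B_m$, the total is $O(\bar Q)$. ∎

## C Proof of Corollary 6

**Gap.** The choice $\sigma=2\beta/\Delta$ satisfies (2). The constant design $u=1/\Delta^2$ is feasible, so $\rho\le1/\Delta^2$. Also, $\mu(\epsilon)=0$ for $\epsilon<\Delta$, so the second sum in (4) is at most $150M\zeta/\Delta$. Substituting in Theorem 5 gives the first row.

**A general bound.** Put $r(\epsilon)=a\epsilon^\alpha$ for the second row and $r(\epsilon)=2\nu+\epsilon$ for the third. In both cases, $\Delta_h\le\epsilon$ implies $D_h\le r(\epsilon)$, and $r(\epsilon)/\epsilon$ is nonincreasing. For $\epsilon\ge1/T$, we have $\mu(\epsilon)\le\theta r(\epsilon)$.

For such an $\epsilon$, let $\epsilon_j=2^j\epsilon$ and
$$u(x)=\sum_{j=0}^M\frac{4r(\epsilon_j)}{\epsilon_j^2}\,\mathbb 1\{x\in\mathrm{DIS}(\epsilon_j)\}.$$
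For any $h$, the least $j$ with $\Delta_h\le\epsilon_j$ satisfies $j\le M$ and $\epsilon_j\le2(\Delta_h+\epsilon)$. The left side of the constraint in (1) is then at most $D_h\epsilon_j^2/(4r(\epsilon_j))\le(\Delta_h+\epsilon)^2$. Hence $u$ is feasible, and
$$\rho(\epsilon)\le4(M+1)\,\theta\,\big(r(\epsilon)/\epsilon\big)^2.$$
Since $\zeta/2^m\ge\sigma/T$, it follows that
$$\bar Q=\tilde O\Big(\theta\beta\Big(\frac{r(\sigma/T)}{\sigma/T}\Big)^2+\theta\sum_{t=1}^Tr\Big(\frac{150M\zeta}t\Big)+C\Big).\tag{16}$$

**Tsybakov noise.** We may assume $T\ge a\beta$ and $C\le T$, since otherwise the claims are trivial. Let $\epsilon_0=\sigma_\alpha/T$, so that $\epsilon_0^{2-\alpha}=a\beta/T$. If $\Delta_h\ge\epsilon_0$, then $\beta D_h/\Delta_h\le\sigma_\alpha$. Otherwise, $\sqrt{\beta TD_h}\le\sigma_\alpha$. Thus $\sigma=2\sigma_\alpha$ satisfies (2).

The first term of (16) is at most $\theta\beta a^2\epsilon_0^{2\alpha-2}=\theta aT^{1-\alpha}\sigma_\alpha^\alpha$. The second is $\tilde O(\theta aT^{1-\alpha}\zeta^\alpha)$, and $C\le T^{1-\alpha}C^\alpha$.

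**No condition.** If $\Delta_h>\nu$, then $D_h/\Delta_h\le3$. Otherwise, $D_h\le3\nu$. Thus $\sigma=4\beta+\sqrt{3\beta\nu T}$ satisfies (2). The first term of (16) is $O(\theta(\nu T+\beta))$. The second is $\tilde O(\theta(\nu T+\zeta))$, and $\zeta=O(\nu T+\beta+C)$. ∎

## D Lower Bound

Call $P$ *well-specified and noisy* if its margin $g(x)=2P(Y=h^*(x)\mid X=x)-1$ lies in $[0,1/2]$ for all $x$. Define
$$k_\epsilon(x)=\sup\Big\{\frac1{\Delta_h+\epsilon}:h(x)\ne h^*(x)\Big\},\qquad\kappa(\epsilon)=\mathbb E\,k_\epsilon(X)\le\frac1\epsilon,$$
with $\sup\emptyset=0$. For comparison, $\rho(\epsilon)$ can be as large as $1/\epsilon^2$.

**Theorem 8.** *Let $\delta\le2^{-8}$ and $\tau\ge\sqrt{T\ln(1/\delta)}$. Suppose that on every fixed sequence, a learner satisfies $\mathrm{Reg}(T)\le\tau$ with probability at least $1-\delta$. Then on i.i.d. data from any well-specified and noisy $P$,*
$$\mathbb E\,Q(T)\ge\ln(1/\delta)\sum_{m=0}^{M-2}\Big(\frac{\rho(\tau/2^m)}{1000}-\kappa(\tau/2^m)\Big)_+.$$

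The learner may be improper and may be designed with knowledge of $P$.

**Proof.** Let $\Lambda=\ln(1/\delta)$. Fix $n=2^m$ with $2n\le T$, and put $\epsilon=\tau/n$. Consider the window $I=\{n+1,\dots,2n\}$, and define under $P$
$$u(x)=\sum_{t\in I}\Pr(\text{query in round }t\mid x_t=x).$$
Then $\mathbb Eu(X)$ is the expected number of queries in $I$. Fix $h$ with $D_h>0$, and let $\mathcal D=\{x:h(x)\ne h^*(x)\}$ and $b=\Delta_h+\epsilon$.

*Step 1: the learner must detect perturbations.* We claim that
$$\mathbb E[u(X)s(X)^2]\ge\Lambda/40\tag{17}$$
for every $s:\mathcal X\to[0,1/8]$ that vanishes outside $\mathcal D$ and has $\mathbb Es(X)=5b$.

Define environments $P^+$ and $P^-$ with the same distribution of instances as $P$. Both use the margin $g$ up to round $n$. In $I$, they use the margins $g+2s$ and $g-2s$ respectively. After round $2n$, they label according to $h^*$ and $h$ respectively. Each is a mixture of fixed sequences, so the learner's guarantee applies to both. Let
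$$W_+=\sum_{t\in I}s(x_t)\mathbb 1\{\hat y_t\ne h^*(x_t)\},\qquad W_-=\sum_{t\in I}s(x_t)\mathbb 1\{\hat y_t=h^*(x_t)\}.$$
Note that $\mathbb E[g(X)\mathbb 1_{\mathcal D}(X)]=\Delta_h$. By Hoeffding's inequality, each of the following holds with probability at least $1-\delta$ in both environments:
$$W_++W_-\ge5nb-\tau,\qquad\sum_{t\le2n}g(x_t)\mathbb 1_{\mathcal D}(x_t)\le2n\Delta_h+\tau.\tag{18}$$

Let $g_t$ be the margin used in round $t\le2n$. Given the past, $x_t$ and $\hat y_t$, the regret in that round against $h^*$ has mean $g_t(x_t)\mathbb 1\{\hat y_t\ne h^*(x_t)\}$. Against $h$, it has mean $g_t(x_t)\big(\mathbb 1\{\hat y_t\ne h^*(x_t)\}-\mathbb 1_{\mathcal D}(x_t)\big)$. After round $2n$, the regret against the classifier that supplies the labels cannot decrease.

Since $g\ge0$ and $\sqrt{2T\Lambda}\le1.5\tau$, Azuma's inequality gives each of the following with probability at least $1-\delta$:
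$$\text{under }P^+:\quad\mathrm{Reg}(T)\ge2W_+-1.5\tau,$$
$$\text{under }P^-:\quad\mathrm{Reg}(T)\ge2W_--\sum_{t\le2n}g(x_t)\mathbb 1_{\mathcal D}(x_t)-1.5\tau.$$
Recall that $nb=n\Delta_h+\tau$. Given (18), the first right side exceeds $\tau$ when $W_+\ge W_-$, and the second exceeds $\tau$ when $W_+<W_-$. Therefore
$$P^+(W_+\ge W_-)\le4\delta,\qquad P^-(W_+<W_-)\le4\delta.$$

One of these two events has probability at least $1/2$ under $P$. Both are determined by the learner's view of the first $2n$ rounds, which consists of the instances, its coins and the queried labels. By data processing, the KL divergence from the law of this view under $P$ to its law under the corresponding alternative is at least
$$\tfrac12\ln\tfrac1{4\delta}-\ln2\ge\Lambda/4.$$
On the other hand, the perturbed label probabilities lie in $[1/8,7/8]$. A query at $x$ during $I$ thus contributes at most $\frac{64}7s(x)^2\le10s(x)^2$ to the divergence. By the chain rule, the divergence is at most $10\,\mathbb E[u(X)s(X)^2]$. This proves (17).

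*Step 2: the queries form a feasible design.* Let $\tilde u=u/\Lambda+k_\epsilon$, so that $\tilde u\ge1/b$ on $\mathcal D$, and let $J=\mathbb E[\mathbb 1_{\mathcal D}(X)/\tilde u(X)]$. Suppose that $J>1000b^2$, and take
$$s=\frac{5b\,\mathbb 1_{\mathcal D}}{J\,\tilde u}.$$
Then $\mathbb Es(X)=5b$ and $s\le5b^2/J\le1/8$. However,
$$\mathbb E[us^2]\le\Lambda\,\mathbb E[\tilde us^2]=25\Lambda b^2/J<\Lambda/40,$$
which contradicts (17). Hence $J\le1000b^2$ for every $h$, so $1000\tilde u$ is feasible for (1). This gives
$$\mathbb Eu(X)\ge\Lambda\big(\rho(\epsilon)/1000-\kappa(\epsilon)\big).$$
The windows for different $m$ are disjoint, so summing proves the theorem. ∎

**Comparison with the upper bound.** Let $\delta=1/T\le2^{-8}$ and take $\tau$ as in (8). Let $Q^*$ be the expected number of labels, under a well-specified and noisy $P$, of any learner covered by Theorem 8. Since $\rho(\epsilon/2)\le4\rho(\epsilon)$, Theorem 8 and (8) show that Algorithm 2 uses
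$$O\Big(d\,Q^*+d\log T\sum_m\kappa(\tau/2^m)+\log T\Big)$$
labels in expectation. Its worst-case regret is $O(R+\tau\log T)$.

**Two experts.** Let $\mathcal H$ consist of the two constant classifiers, and let $g\equiv\Delta\le1/8000$. Then $\rho(\epsilon)=(\Delta+\epsilon)^{-2}$ and $\kappa(\epsilon)=(\Delta+\epsilon)^{-1}$. Every $m$ with $2^m\ge\tau/\Delta$ contributes at least $\ln(1/\delta)/(8000\Delta^2)$ to the bound.

For $\delta=1/T$ and $T$ large, any learner with worst-case regret at most $T^{0.9}$ therefore needs $\Omega(\log^2T/\Delta^2)$ labels. This matches the first row of Corollary 6 up to a constant factor.

## E Full-Information Forecasters with Interval Guarantees

Alon et al. (2021, Theorem 2.4) prove that a class of Littlestone dimension $L$ admits, for each horizon $n$, a learner with expected regret $O(\sqrt{Ln})$ on every sequence. Replacing its prediction by the probability of predicting $1$ gives a deterministic forecaster $\mathcal A_n$ with the same bound for the loss $|p-y|$. The bound against $h$ also holds on every prefix, because a prefix can be extended with labels given by $h$. For a finite class, exponential weights can be used instead, with $\log|\mathcal H|$ in place of $L$.

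We pass to intervals by a dyadic construction in the style of Kapralov and Panigrahy (2011) and Daniely et al. (2015).

**Lemma 9.** *Every class of Littlestone dimension $L\ge1$ admits a forecaster satisfying Assumption 1 with $R_0=O(\sqrt{LT})$.*

**Proof.** Define a forecaster $\mathcal A'_j$ for horizon $2^j$ recursively, starting from $\mathcal A'_0=\mathcal A_1$. For $j\ge1$, it combines two forecasts. The first comes from $\mathcal A_{2^j}$. The second comes from a fresh copy of $\mathcal A'_{j-1}$ on each half of the horizon.

It mixes them with a weight $w_t\in[0,1]$, updated by projected online gradient descent with step size $\eta=2^{-j/2}$. The loss is affine in $w_t$ with slope in $[-1,1]$. On every interval, the regret against either forecast is therefore at most $\frac1{2\eta}+\frac{\eta2^j}2=2^{j/2}$.

Comparing with the first forecast, the regret of $\mathcal A'_j$ on any prefix is $O(\sqrt{L2^j})$. Let $r_j$ be its worst-case regret on an interval, so that $r_0\le1$. An interval either lies in one half, or consists of an interval of the first half and a prefix of the second. Comparing with the second forecast gives
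$$r_j\le2^{j/2}+r_{j-1}+O\big(\sqrt{L2^{j-1}}\big).$$
Summing the geometric series yields $r_j=O(\sqrt{L2^j})$. Take $j=\lceil\log_2T\rceil$. ∎
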